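\documentclass[a4paper,10pt,fleqn]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sol}{{\cal S}}
\newcommand{\Ead}{E^{\rm ad}}
\newcommand{\Fad}{F^{\rm ad}}

\newenvironment{proof}{\noindent {\it Proof.}}{\hspace*{\fill}$\Box$\medskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{A Short Proof of Optimality Conditions and Convergence for
Parameter Identification in Variational Inequalities of Second Kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with the least squares identification of the ellipticity
and friction parameters in a variational inequality of the second kind.
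After smoothing the modulus function, Gwinner \cite{Gwi20} obtained first
order optimality conditions with a uniformly bounded adjoint state, and
convergence of the regularized minimizers. We give short, self-contained
proofs of both results. They rest on two facts: the regularized operator is
linear in the pair of parameters, and the distance of any vector from the
state is bounded by its residual. Neither an implicit function theorem nor
a multiplier rule is used. The adjoint equation presupposes some regularity
of the smoothing density, which is left tacit in \cite{Gwi20}. We state
this regularity and show that the optimality conditions are false without it.
\end{abstract}

\begin{quote}
2020 Mathematics Subject Classification: 49J40, 49K27, 49N45 \\
Keywords and phrases: parameter identification, friction parameter,
smoothing, residual estimate, adjoint equation, optimality condition
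\end{quote}

\section{Introduction}\label{sec:1}

We revisit the identification problem of Gwinner \cite{Gwi18,Gwi20}.
Its prototype is a scalar friction model on a bounded Lipschitz domain
$\Omega$, whose state $u\in H^1(\Omega)$ satisfies
\[
\int_\Omega e\,[\nabla u\cdot\nabla(v-u)+u(v-u)]
+\int_{\partial\Omega} f\,(|v|-|u|)\ \ge\ \int_\Omega g\,(v-u)
\]
for all $v\in H^1(\Omega)$. In the {\it direct} problem the coefficients
$e$ and $f$ are known. In the {\it inverse} problem they are to be
recovered from an observation of $u$ by stabilized least squares. Since $u$
need not depend differentiably on $(e,f)$, the modulus is replaced by a
smoothing $M_\eps$, obtained by convolution with a probability density
$\rho$.

The principal result of \cite{Gwi20}, Theorem 4.4 there, is the first order
optimality system for the smoothed problem, with an adjoint state bounded
independently of $\eps$. Its companion, Theorem 4.2 there, says that
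minimizers exist and accumulate at minimizers of the original problem as
$\eps\to0$. We prove these as Theorems \ref{thm:opt} and \ref{thm:conv},
in the same abstract framework.

One correction is needed. In \cite{Gwi20} the density is only required to
have a finite absolute mean. This suffices for existence and convergence.
The optimality system, however, contains $M_\eps''$, which is treated there
as a continuous function and as a bounded multiplier. Read without such
regularity, the statement is false (Examples \ref{ex:jump} and
\ref{ex:unbounded}). We prove it for every bounded continuous density and,
more generally, whenever the derivative formula from which the proof in
\cite{Gwi20} starts is valid (Remark \ref{rem:general}).

Optimality conditions by regularization go back to Barbu \cite{Bar84}.
See \cite{DlR11} for inequalities of the second kind, and
\cite{Hin01,GJKS18} for the identification of coefficients.
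In \cite{Gwi20} the state is differentiated by the implicit function
theorem, once for each parameter, and the optimality system is drawn from
an abstract theorem in \cite{NST06}. The classical implicit function
theorem needs a Fr\'echet differentiable superposition operator. In
concrete problems this comes from a Sobolev embedding, as in \cite{MW20},
but the abstract framework does not provide it. The recent analysis of a
discretized Tresca model in \cite{BKOR26} differentiates the state by means
of a Lipschitz estimate, a second order Taylor bound and an embedding into
$L^4$. The Lagrangian methods of \cite{IKP08,LS16} avoid this derivative,
but first estimate the perturbed states or adjoint states.

Here the optimality system needs none of these steps. We insert the
expected first order expansion of the state into the equation, see by
dominated convergence along one fixed line that its residual is negligible,
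and conclude by monotonicity. This device is not new. Christof, Clason,
Meyer and Walther use it in \cite[proof of Theorem 2.2]{CCMW18} for
$-\Delta y+\max(0,y)=u$ with the right-hand side as control, and theirs is
the closest earlier argument known to us. Strong monotonicity as a source
of implicit function theorems is older; see \cite{AK93}. What we add is the
observation that the present operator is linear in $q=(e,f)$. One residual
estimate then treats both parameters at once, also on the boundary of the
admissible set, and gives the derivative, the a priori bound and the
uniform Lipschitz bound of the state. Existence and convergence follow
together from a single use of the classical direct method.

Section \ref{sec:2} fixes the framework. Section \ref{sec:3} studies the
regularized state. Section \ref{sec:4} contains the two main theorems and
the counterexamples, and Section \ref{sec:5} notes some variants.

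\section{The variational inequality and the abstract framework}\label{sec:2}

The setting is that of \cite{Gwi20}. Let $V$ be a real Hilbert space,
identified with its dual, with scalar product $\langle\cdot,\cdot\rangle$
and norm $\|\cdot\|$, and let $l\in V$. Let $D$ be a domain or a piece of
boundary of finite measure $|D|$, and let $\gamma:V\to L^2(D)$ be linear and
bounded. Let $E$ be a Banach space and $F=L^\infty(D)$. Parameters are pairs
$q=(e,f)$ in $X=E\times F$, with $\|q\|_X=\|e\|_E+\|f\|_F$.

Let $\hat E$ and $\hat F$ be Hilbert spaces compactly embedded in $E$ and
$F$, and put $\hat X=\hat E\times\hat F$. The admissible set
$Q=\Ead\times\Fad\subset\hat X$ is nonempty, closed and convex, and $f\ge0$
for all $f\in\Fad$. The trilinear form $t(e;u,v)=\langle T(e)u,v\rangle$ on
$E\times V\times V$ is symmetric in $u,v$, and with constants
$\overline t,\underline t>0$,
\[
\|T(e)\|\le\overline t\,\|e\|_E\quad(e\in E),\qquad
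t(e;v,v)\ge\underline t\,\|v\|^2\quad(e\in\Ead,\ v\in V).
\]
For $q\in Q$ the direct problem asks for $u\in V$ with
\begin{equation}\label{VI}
t(e;u,v-u)+\int_D f\,(|\gamma v|-|\gamma u|)\ \ge\ \langle l,v-u\rangle
\qquad\forall v\in V.
\end{equation}
In the model problem, $D=\partial\Omega$ and $\gamma$ is the trace map.

\section{The regularized problem}\label{sec:3}

\subsection{The smoothed modulus function}

Let $\rho$ be a probability density on $\R$ with
$k=\int_\R|s|\rho(s)\,ds<\infty$. As in \cite{FacPan,Gwi20}, put
\[
M_\eps(r)=\int_\R\big[(r-\eps s)_++(-r-\eps s)_+\big]\rho(s)\,ds
\qquad(\eps\ge0,\ r\in\R),
\]
so that $M_0(r)=|r|$. The plus function is nonnegative, convex and
$1$-Lipschitz. Hence $M_\eps$ is nonnegative and convex, and
\begin{equation}\label{Merr}
|M_\eps(r)-M_0(r)|\le2k\eps .
\end{equation}
For $\eps>0$, differentiation under the integral gives
\[
M_\eps'(r)=\int_{-r/\eps}^{r/\eps}\rho(s)\,ds .
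\]
Thus $M_\eps'$ is continuous and nondecreasing, $M_\eps'(0)=0$ and
$|M_\eps'|\le1$. If $\rho$ is bounded, then $M_\eps'$ is Lipschitz. If $\rho$
is continuous, then $M_\eps''(r)=[\rho(r/\eps)+\rho(-r/\eps)]/\eps$ exists
for every $r$.

\subsection{The regularized VI and its residual}

For $\eps\ge0$ and $q\in Q$, the functional
$\frac12t(e;v,v)+\int_DfM_\eps(\gamma v)-\langle l,v\rangle$ is continuous,
strictly convex and coercive on $V$. It therefore has a unique minimizer
$u=\Sol_\eps(q)$, which is characterized by
\begin{equation}\label{VIreg}
t(e;u,v-u)+\int_D f\,[M_\eps(\gamma v)-M_\eps(\gamma u)]
\ \ge\ \langle l,v-u\rangle\qquad\forall v\in V.
\end{equation}
For $\eps=0$ this is (\ref{VI}). For $\eps>0$ it is equivalent to the Euler
equation $A(q,u)=l$, where
\[
A(q,v)=T(e)v+\gamma^*\big(fM_\eps'(\gamma v)\big)\qquad(q\in X,\ v\in V).
\]
The map $A$ is {\it linear in} $q$. Since $M_\eps'$ is continuous and
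bounded, $A$ is continuous in $v$ by dominated convergence.

\begin{lemma}\label{lem:res}
For $\eps>0$, $q\in Q$ and every $v\in V$,
\begin{equation}\label{res}
\underline t\,\|v-\Sol_\eps(q)\|\le\|A(q,v)-l\| .
\end{equation}
In particular, $\|\Sol_\eps(q)\|\le\|l\|/\underline t$.
\end{lemma}

\begin{proof}
Let $u=\Sol_\eps(q)$. As $f\ge0$ and $M_\eps'$ is nondecreasing,
\[
\underline t\,\|v-u\|^2\le\langle A(q,v)-A(q,u),v-u\rangle
\le\|A(q,v)-l\|\,\|v-u\| .
\]
For the last assertion take $v=0$ and use $A(q,0)=0$.
\end{proof}

Now fix $\eps>0$, $q\in Q$ and $u=\Sol_\eps(q)$. The linearized and the
adjoint equation both involve the operator
\[
Hh=T(e)h+\gamma^*\big(fM_\eps''(\gamma u)\,\gamma h\big)\qquad(h\in V).
\]
To give it a meaning we use the condition
\begin{equation}\tag{R}
\mbox{$\rho$ is bounded, and $M_\eps''$ exists at $(\gamma u)(x)$
for a.e.\ $x\in D$.}
\end{equation}
A bounded continuous density satisfies (R) for all $\eps>0$ and all $q$.
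Under (R) the function $fM_\eps''(\gamma u)$ is bounded and nonnegative.
So $H$ is bounded and symmetric, and
$\langle Hh,h\rangle\ge\underline t\,\|h\|^2$. By the Lax--Milgram lemma,
$H$ is invertible and $\|H^{-1}\|\le1/\underline t$.

\begin{proposition}\label{prop:diff}
Assume {\rm (R)}, let $q+d\in Q$, and put $h=-H^{-1}A(d,u)$. Then
\[
\Sol_\eps(q+\tau d)=u+\tau h+o(\tau)\quad\mbox{in $V$ as }\tau\downarrow0 .
\]
\end{proposition}

\begin{proof}
The quotients $[M_\eps'(\gamma u+\tau\gamma h)-M_\eps'(\gamma u)]/\tau$ tend
to $M_\eps''(\gamma u)\gamma h$ a.e.\ and are bounded by a constant times
$|\gamma h|$. Hence they converge in $L^2(D)$, and
\begin{equation}\label{lin}
A(q,u+\tau h)=l+\tau Hh+o(\tau).
\end{equation}
By linearity in the parameter and the choice of $h$,
\[
A(q+\tau d,u+\tau h)-l=\tau\big[Hh+A(d,u+\tau h)\big]+o(\tau)=o(\tau).
\]
Now apply (\ref{res}) at $q+\tau d\in Q$ with $v=u+\tau h$.
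\end{proof}

\subsection{Estimates for the solution map}

The next estimates hold for every density with finite absolute mean. They
are needed only for Theorem \ref{thm:conv}. The first is
\cite[Theorem 3.10]{Gwi20}, and we include its standard proof.

\begin{proposition}\label{prop:est}
There is a constant $L$ such that for all $\eps\ge0$ and all
$q=(e,f)$ and $q'$ in $Q$,
\begin{align}
\underline t\,\|\Sol_\eps(q)-\Sol_0(q)\|^2&\le4k\eps\,\|f\|_{L^1(D)},
\label{err}\\
\|\Sol_\eps(q)-\Sol_\eps(q')\|&\le L\,\|q-q'\|_X .\label{lip}
\end{align}
\end{proposition}

\begin{proof}
Test (\ref{VI}) with $\Sol_\eps(q)$ and (\ref{VIreg}) with $\Sol_0(q)$, add,
and use (\ref{Merr}) twice. This gives (\ref{err}).
For $\eps>0$ take $v=\Sol_\eps(q')$ in (\ref{res}). The residual is
$A(q,v)-A(q',v)=A(q-q',v)$, and $\|v\|\le\|l\|/\underline t$ and
$|M_\eps'|\le1$ give
\[
\|A(q-q',v)\|\le
\big(\overline t\,\|l\|/\underline t+\|\gamma\|\,|D|^{1/2}\big)\|q-q'\|_X .
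\]
This proves (\ref{lip}) for $\eps>0$. The case $\eps=0$ follows by
(\ref{err}).
\end{proof}

\section{The optimization problems}\label{sec:4}

Given an observation $z\in V$ and weights $\alpha,\beta>0$, consider for
$\eps\ge0$ the problem
\[
(OP)_\eps\qquad\min_{q\in Q}\ \Phi_\eps(q),\qquad
\Phi_\eps(q)=\frac12\|\Sol_\eps(q)-z\|^2
+\frac\alpha2\|e\|_{\hat E}^2+\frac\beta2\|f\|_{\hat F}^2 .
\]
Thus $(OP)_0$ is the identification problem for (\ref{VI}) itself.

\begin{theorem}\label{thm:conv}
Let $\rho$ be any density with finite absolute mean. Then $(OP)_\eps$ has a
solution for every $\eps\ge0$. If $\eps_n\to0$ and $q_n$ solves
$(OP)_{\eps_n}$, then along a subsequence $q_n\to\tilde q$ in $E\times F$
and $\Sol_{\eps_n}(q_n)\to\Sol_0(\tilde q)$ in $V$, where $\tilde q$ solves
$(OP)_0$.
\end{theorem}

\begin{proof}
We prove both assertions at once. Let either $\eps_n=\eps$ for all $n$, or
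$\eps_n\to\eps=0$. Take any $q_n\in Q$ with
$\Phi_{\eps_n}(q_n)\le\inf_Q\Phi_{\eps_n}+1/n$. By (\ref{err}),
$\Phi_{\eps_n}\to\Phi_\eps$ pointwise on $Q$, and so
\[
\limsup_{n\to\infty}\Phi_{\eps_n}(q_n)\le\inf_Q\Phi_\eps .
\]
Hence $(q_n)$ is bounded in $\hat X$. A subsequence converges weakly in
$\hat X$, and thus strongly in $X$, to some $\tilde q\in Q$. Along it,
(\ref{lip}) and (\ref{err}) give
$\Sol_{\eps_n}(q_n)\to\Sol_\eps(\tilde q)$. Since norms are weakly lower
semicontinuous,
$\Phi_\eps(\tilde q)\le\liminf\Phi_{\eps_n}(q_n)\le\inf_Q\Phi_\eps$.
\end{proof}

We come to the optimality conditions.

\begin{theorem}\label{thm:opt}
Let $\eps>0$, let $\bar q=(\bar e,\bar f)$ solve $(OP)_\eps$, and let
$\bar u=\Sol_\eps(\bar q)$. Assume that $\rho$ is bounded and continuous, or
merely that {\rm (R)} holds at $\bar u$. Then there is $\bar p\in V$ such that
\begin{align}
T(\bar e)\bar p+\gamma^*\big(\bar fM_\eps''(\gamma\bar u)\,\gamma\bar p\big)
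&=z-\bar u,\label{O1}\\
\alpha\langle e-\bar e,\bar e\rangle_{\hat E}+t(e-\bar e;\bar u,\bar p)
&\ge0\qquad\forall e\in\Ead,\label{O2}\\
\beta\langle f-\bar f,\bar f\rangle_{\hat F}
+\int_D(f-\bar f)\,M_\eps'(\gamma\bar u)\,\gamma\bar p
&\ge0\qquad\forall f\in\Fad.\label{O3}
\end{align}
Moreover, $\|\bar p\|\le(\|z\|+\|l\|/\underline t)/\underline t$, uniformly
in $\eps$ and $\bar q$.
\end{theorem}

\begin{proof}
Form $H$ at $\bar q$ and put $\bar p=H^{-1}(z-\bar u)$. This is (\ref{O1}),
and the bound follows from $\|H^{-1}\|\le1/\underline t$ and
$\|\bar u\|\le\|l\|/\underline t$.

Let $(e,f)\in Q$, $d=(e-\bar e,f-\bar f)$ and $h=-H^{-1}A(d,\bar u)$. The
function $\tau\mapsto\Phi_\eps(\bar q+\tau d)$ on $[0,1]$ is minimal at $0$.
By Proposition \ref{prop:diff}, its right derivative there is
\[
\langle\bar u-z,h\rangle+\alpha\langle e-\bar e,\bar e\rangle_{\hat E}
+\beta\langle f-\bar f,\bar f\rangle_{\hat F}\ \ge\ 0 .
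\]
Since $H$ is symmetric,
\begin{align*}
\langle\bar u-z,h\rangle=-\langle\bar p,Hh\rangle
&=\langle\bar p,A(d,\bar u)\rangle\\
&=t(e-\bar e;\bar u,\bar p)
+\int_D(f-\bar f)\,M_\eps'(\gamma\bar u)\,\gamma\bar p .
\end{align*}
The choice $f=\bar f$ gives (\ref{O2}), and $e=\bar e$ gives (\ref{O3}).
\end{proof}

The proofs are now complete. The rest of this section concerns only the
role of condition (R).

\begin{remark}\label{rem:general}\rm
We used (R) only to know that $H$ is a bounded operator satisfying
(\ref{lin}), that is, that $H$ is the G\^ateaux derivative of
$A(\bar q,\cdot)$ at $\bar u$. This is the formula for $D_uA$ taken for
granted at the start of the proof of \cite[Theorem 4.4]{Gwi20}. Whenever that
formula is valid, for whatever density, Theorem \ref{thm:opt} holds with
the same proof.
\end{remark}

Neither half of (R) can simply be omitted. In both examples below,
$V=E=\hat E=\R$, $t(e;u,v)=euv$, $D=(0,1)$, $\hat F$ consists of the
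constants, $\Fad=\{1\}$, $\eps=1$, $z=0$ and $\alpha=3/4$. With some
$g\in L^2(D)$ we put
\[
\gamma v=vg,\qquad \varphi(u)=\int_Dg\,M_1'(ug),\qquad l=1+\varphi(1).
\]
The state $u(e)$ solves $eu+\varphi(u)=l$, so $u(1)=1$. Up to a constant,
the cost is $j(e)=\frac12u(e)^2+\frac38e^2$. At $\bar e=1$, condition
(\ref{O2}) reads
\begin{equation}\label{exO2}
(3/4+\bar p)(e-1)\ge0\qquad\forall e\in\Ead .
\end{equation}

\begin{example}[a bounded density with jumps]\label{ex:jump}\rm
Let $\rho$ be the indicator function of $[0,1]$, which is $\rho_4$ in
\cite{Gwi20}. Let $g=1$ and $\Ead=[1/2,2]$. Then $\varphi(u)=\min(u,1)$ for
$u\ge0$, and $u(e)=\max\{1/e,\,2/(e+1)\}$. So $j$ is convex, with one-sided
derivatives $-1/4$ and $1/4$ at $e=1$, and $\bar e=1$ is optimal. Now
(\ref{exO2}) forces $\bar p=-3/4$, and (\ref{O1}) would require
$M_1''(1)=1/3$. But the one-sided derivatives of $M_1'$ at $1$ are $1$ and
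$0$, and the formula $\rho(1)+\rho(-1)$ gives $1$.
\end{example}

\begin{example}[a continuous unbounded density]\label{ex:unbounded}\rm
Split $D$ into intervals $D_n$ of length $2^{-n}$, $n\ge1$, and let $g=n$ on
$D_n$. Let $\rho$ be the sum over $n\ge1$ of continuous tent functions of
mass $2^{-n}$ with supports $[n(1-4^{-n-1}),n]$. Then $\rho$ is continuous,
$k\le2$, $M_1\in C^2(\R)$ and $M_1''(g)=0$. If $4^{-n-1}<\tau\le4^{-n}$, the
contribution of $D_n$ alone shows that
\[
\varphi(1)-\varphi(1-\tau)\ge2^{-n}\cdot n\cdot2^{-n}\ge\tau .
\]
Take $\Ead=[1,4/3]$. For $e\in\Ead$, monotonicity of $\varphi$ gives
$3/4\le1/e\le u(e)\le1$. Hence $eu-1=\varphi(1)-\varphi(u)\ge1-u$, that is,
$u(e)\ge2/(e+1)$. On $\Ead$ the cost is therefore at least that of Example
\ref{ex:jump}, with equality at $e=1$. So $\bar e=1$ is optimal. Here
(\ref{O1}) is well defined and gives $\bar p=-1$, which violates
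(\ref{exO2}).
\end{example}

\section{Concluding remarks}\label{sec:5}

The proof of Theorem \ref{thm:opt} uses no compactness and applies equally
to local minimizers. The variants mentioned in \cite{Gwi20} need no new
argument. If $\hat E$ and $\hat F$ are reflexive Banach spaces, Theorem
\ref{thm:conv} is unchanged, and the scalar products in (\ref{O2}) and
(\ref{O3}) become one-sided directional derivatives of half the squared
norms. If $\gamma$ is vector valued, as for Bingham flow, one replaces
$M_\eps'$ and $M_\eps''$ by the gradient and the Hessian of
$r\mapsto M_\eps(|r|)$.

The computation in Proposition \ref{prop:diff} is also unchanged if
$\tau d$ is replaced by $\tau_nd_n$, where $\tau_n\downarrow0$, $d_n\to d$
in $X$ and $q+\tau_nd_n\in Q$. Bounded sequences in $\hat X$ have
subsequences that converge in $X$. Hence, under (R), the map $\Sol_\eps$ is
Fr\'echet differentiable at $q$, relative to $Q$, in the norm of $\hat X$.
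This recovers the differentiability in \cite[Theorem 3.8]{Gwi20}, without
the restriction to interior points.

\end{document}
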